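\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\Co}{\mathrm{Co}}

\begin{document}

\title{On the square root law for random perturbations of a generic gradient flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the time that a gradient flow on $\R^n$, perturbed by multiplicative noise of size $\eps$, needs to reach a neighborhood of the local minimizers of a Morse potential. Yang, Hu and Li bounded its mean asymptotically by $(k/\gamma_1)\ln(\eps^{-1})$, where $k$ is the number of saddles and $\gamma_1$ is the least of their leading unstable eigenvalues. We show that for an open and dense set of potentials $k$ can be replaced by $\sqrt{2n}$, uniformly in the initial point, with no linearization assumption and no conditioning. The order $\sqrt n$ is optimal: on a nonempty open set of potentials, the worst initial point requires a factor larger than $\sqrt{n/2}-1/4$. Both bounds carry over to the discrete-time stochastic gradient method.
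\end{abstract}

\section{Introduction}

\subsection{Setting and main results}

Let $\mathcal F$ be the class of $C^\infty$ Morse functions $F:\R^n\to\R$ that have at least one saddle and satisfy
$$
\sup_x\|\nabla^2F(x)\|<\infty,\qquad \lim_{|x|\to\infty}F(x)=\infty,\qquad \liminf_{|x|\to\infty}|\nabla F(x)|>0 .
$$
By a saddle we mean any critical point that is not a local minimizer. Open subsets of $\mathcal F$ are understood with respect to the uniform distance $\|F-G\|_{C^2(\R^n)}$. Fix a bounded Lipschitz function $\sigma$ whose values are invertible $n\times n$ matrices, and consider
\begin{equation}\label{sde}
dY^\eps_t=-\nabla F(Y^\eps_t)\,dt+\eps\sigma(Y^\eps_t)\,dW_t,\qquad Y_0^\eps=x .
\end{equation}
We write $S^t$ for the flow of $-\nabla F$. Given an open set $\M$ containing all local minimizers, let
$$T^\eps_x=\inf\{t\ge0:Y^\eps_t\in\M\}.$$
If $x^*$ is the only local minimizer, one may take $\M=\{F<F(x^*)+e\}$ with $e>0$. The object of this paper is the constant
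\begin{equation}\label{cF}
c(F)=\sup_{K,\M}\ \limsup_{\eps\to0}\ \sup_{x\in K}\frac{\E T^\eps_x}{\ln(\eps^{-1})},
\end{equation}
where $K$ runs over compact sets.

The main theorem of Yang, Hu and Li \cite{YHL} bounds the limit of the ratio in \eqref{cF}, for a fixed $x$, by $k/\gamma_1$. Here $k$ counts the saddles in the basin under study, and the Hessian at each of them has an eigenvalue at most $-\gamma_1$. That theorem assumes a $C^2$ linearization at every saddle, and its expectation is conditioned on an event of high probability. The number $k$ is unbounded in any fixed dimension $n\ge2$, and it is exponential in $n$ already for a sum of one-dimensional double wells. We show that for a typical potential it plays no role. The following is a short form of Theorem \ref{main}.

\paragraph{Main Result.}
\textit{Let $\m(s)$ be the largest integer $m$ with $m(m+1)/2\le s$, and let $\eta>0$. Then}
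$$c(F)\le\frac{\m(n)+\eta}{\gamma_1}\quad\textit{on an open and dense subset of }\mathcal F,$$
$$c(F)\ge\frac{\m(n)+1-\eta}{2\gamma_1}\quad\textit{on a nonempty open subset of }\mathcal F .$$

Since $\sqrt{2n}-3/2<\m(n)<\sqrt{2n}$, the best factor that can generically replace $k$ has order $\sqrt n$. It equals $1$ for $n\le2$ and is at least $3/2$ for $n\geq3$. For $n\ge3$ we determine it only up to a factor smaller than $2$.

The reason for the square root is as follows. Noise of size $\eps$ cannot be amplified by much more than $\eps^{-1}$. A stay of length $\tau$ near a saddle amplifies one direction by at least $e^{\gamma_1\tau}$. So the total time can be long only if successive saddles amplify different directions. Reaching the $j$-th such saddle uses up one dimension, and making it miss the $j-1$ directions amplified earlier imposes $j-1$ equations. For a generic potential this can be done $m$ times only if $1+2+\dots+m\le n$.

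\subsection{Landscape parameters}

At a critical point $O$, let $\lambda_1(O)\ge\dots\ge\lambda_n(O)$ be the eigenvalues of $-\nabla^2F(O)$, with orthonormal eigenvectors $e_1,\dots,e_n$. The index $u(O)$ is the number of positive ones. With $O$ running over the finitely many saddles, put
$$\gamma_1=\min_O\lambda_1(O),\qquad \gamma_+=\min_O\lambda_{u(O)}(O),\qquad u^*=\max_O u(O)\le n .$$
We denote the stable and unstable manifolds of $O$ by $W^s(O)$ and $W^u(O)$.

\begin{definition}
A ``chain'' is a sequence of distinct saddles $O_1,\dots,O_l$ such that $W^u(O_i)$ meets $W^s(O_{i+1})$ for each $i<l$. The function $F$ is ``Morse--Smale'' if all stable and unstable manifolds meet transversally.
\end{definition}

\subsection{The linearized flow along a connecting orbit}

We use Levinson's theorem \cite[Theorem 1.3.1]{Eastham} in the following form. If the matrix function $R$ is continuous and integrable on a half-line, then $\dot v=(\mathrm{diag}(\lambda_a)+R(t))v$ has a basis of solutions $e^{\lambda_at}(e_a+o(1))$, $a=1,\dots,n$, on that half-line. It applies to $\dot v=-\nabla^2F(S^tx)v$ as $t\to-\infty$ if $x\in W^u(p)$, and as $t\to+\infty$ if $x\in W^s(q)$.

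In the first case, let $U_a(x)$ be spanned by the values at $t=0$ of the first $a$ solutions. In the second, let $V_a(x)$ be spanned by those of the last $n-a$ solutions. We use these spaces only when $a$ is a \emph{gap}, that is, $a=n$ or $\lambda_a>\lambda_{a+1}$. They are then uniquely defined and invariant under the flow. They depend smoothly on $x$, because their graphs are unstable and stable manifolds of hyperbolic equilibria of the flow induced on a Grassmann bundle. Note that $U_{u(p)}(x)=T_xW^u(p)$ and $V_{u(q)}(x)=T_xW^s(q)$.

Write $[a]=\{1,\dots,a\}$, and let $\Sigma I$ be the sum of the elements of a set $I$. Suppose the spectra are simple. A subspace $E\subset\R^n$ has a \emph{backward type} $I\subset[n]$ at $x\in W^u(p)$ and a \emph{forward type} $I'\subset[n]$ at $x\in W^s(q)$, defined by
$$|I\cap[a]|=\dim(E\cap U_a(x)),\qquad |I'\cap[a]|=\dim E-\dim(E\cap V_a(x)).$$
They list the eigenvectors that span the limits of $DS^t(x)E$ as $t\to\mp\infty$. If $d$ elements of $I'$ exceed $u(q)$, replace them by $u(q)+1,\dots,u(q)+d$. We call the resulting set $J$ the \emph{packed forward type}.

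\begin{definition}[flag condition]\label{flagdef}
The function $F$ satisfies the ``flag condition'' if the Hessian at every saddle has simple spectrum, and
\begin{equation}\label{flag}
u(q)+\Sigma J<u(p)+\Sigma I
\end{equation}
whenever $p\ne q$ are saddles, $x\in W^u(p)\cap W^s(q)$, and $E\subset T_xW^u(p)$ has backward type $I$ and packed forward type $J$.
\end{definition}

For $E=0$ this is the familiar decrease of the index along a connecting orbit. Lemma \ref{geometric} shows that the condition holds on a dense set.

\subsection{Relation with earlier work and with stochastic gradient descent}

Kifer \cite{Kifer} proved that the passage through a single hyperbolic saddle takes time asymptotic to $\lambda_1^{-1}\ln(\eps^{-1})$. Bakhtin \cite{Bakhtin} found the limiting dynamics on heteroclinic networks in which the fastest orbits leaving a saddle end at other saddles; see also \cite{AB,BCP}. For a planar chain in which contraction dominates expansion, the single-saddle times add up. Some genericity is therefore needed to remove $k$.

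A Morse--Smale chain has at most $n$ saddles, so adding single-saddle times leads to the constant $n/\gamma_1$. We know of no earlier bound for \eqref{cF} that improves on such a sum. Wisniewski \cite{Wis} bounded the rate at which volume approaches the sinks of a Morse--Smale system, in the absence of noise.

Uniformity in $x$ is an essential part of \eqref{cF}. Generically the two fastest orbits leaving a saddle end at minimizers (compare \cite{Bel}). Kifer's theorem then suggests that a process started at a fixed point is delayed by one saddle only, and one might guess that $c(F)=1/\gamma_1$ generically. Our lower bound refutes this guess for $n\ge3$, using initial points that depend on $\eps$.

The motivation in \cite{YHL} is stochastic gradient descent (SGD),
\begin{equation}\label{sgd}
x_{j+1}=x_j-\beta\big(\nabla F(x_j)+g(x_j,\zeta_{j+1})\big),
\end{equation}
where the $\zeta_j$ are i.i.d.\ and $\E g(x,\zeta_1)=0$. Equation \eqref{sde} with $\eps=\sqrt\beta$ is its usual model. As Hu, Li, Li and Liu point out \cite{HLLL}, a diffusion approximation on bounded time intervals does not transfer logarithmic time bounds to \eqref{sgd}. Our argument applies to \eqref{sgd} directly (Corollary \ref{cor}). It is asymptotic, with $F$ fixed, and so complements the non-asymptotic guarantees of \cite{Ge,Jin}.

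\medskip

Section 2 reduces the upper bound to a deterministic estimate for the linearized flow, and Section 3 proves that estimate. Section 4 constructs the slow potentials. Section 5 shows that the flag condition is dense and ends with the full statement of the theorem.

\section{Analysis of the amplification of noise}

In Sections 2 and 3, $K=\{F\le H\}$ and $K'=\{F\le H+1\}$, where $H$ exceeds all critical values. Every compact set lies in such a $K$. Throughout the paper $L=\ln(\eps^{-1})$ and $f=S^1$. The map $f$ sends each of $K$, $K'$ into its interior.

\begin{definition}
A ``$\delta$-orbit'' of length $N$ is a sequence $z_0,\dots,z_N$ with $|z_{j+1}-f(z_j)|\le\delta$. A ``$\delta$-path'' is a $\delta$-orbit together with matrices $A_j$ such that $\|A_j-Df(z_j)\|\le\delta$. Its ``amplification'' is
$$\Delta=\max_{0\le s\le t\le N}\ln\|A_{t-1}\cdots A_s\|\ge0 .$$
A number $c>0$ is ``admissible'' for $F$ if for all $K$ and $\M$ there are $\delta>0$ and $N_0$ such that $N\le c\Delta$ for every $\delta$-path in $K\setminus\M$ of length $N\ge N_0$.
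\end{definition}

\begin{theorem}\label{reduction}
If $c$ is admissible, then $\sup_{x\in K}\Prob(T_x^\eps>c'L)\to0$ for every $c'>c$, and $c(F)\le c$.
\end{theorem}

\begin{proof}
Let $N=\lfloor c'L\rfloor$. Let $\M'$ be an open neighborhood of the minimizers with compact closure in $\M$. Lemma \ref{coupling} below gives a random orbit $Z_j=f_j(Z_{j-1})$ in $K$ that stays within $\eps$ of $Y_j^\eps$ for $j\le N$, with probability tending to $1$. If this happens and $T_x^\eps>N$, then for small $\eps$ the points $Z_j$ and the matrices $Df_{j+1}(Z_j)$ form a $\delta$-path in $K\setminus\M'$. Hence $\Delta\ge N/c$. By Lemma \ref{apriori} the probability of this tends to $0$. So $p_\eps=\sup_{x\in K}\Prob(T_x^\eps>N)\to0$.

The generator of \eqref{sde} applied to $F$ is at most $-|\nabla F|^2+C\eps^2$, and $|\nabla F|$ is bounded away from zero outside $K$. For $\theta=\inf\{t\ge N:Y^\eps_t\in K\}$ and $x\in K$, It\^o's formula therefore gives
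$$\E(\theta-N)\le C\,\E\big(F(Y^\eps_N)-\min F\big)\le C(H-\min F+C\eps^2N)\le C' .$$
Restarting at $\theta$ after each unsuccessful trial, we get $\sup_{x\in K}\E T_x^\eps\le(N+C')/(1-p_\eps)$.
\end{proof}

The next four lemmas complete the proof.

\begin{lemma}\label{coupling}
For small $\eps$ there are i.i.d.\ random smooth maps $f_1,f_2,\dots$ with the following properties.

(i) For each $r$, $\|f_j-f\|_{C^r(K')}$ has a deterministic bound tending to $0$ with $\eps$. In particular $f_j(K)\subset K$.

(ii) For $y\in K$, the density of $f_j(y)$ is at most $C\eps^{-n}$ and is supported in a ball of radius $C\eps L$.

(iii) If $N=O(L)$, the orbit $Z_0=x$, $Z_j=f_j(Z_{j-1})$ can be coupled with $Y^\eps$ so that $\Prob(\max_{j\le N}|Y^\eps_j-Z_j|>\eps)=O(1/L)$, uniformly in $x\in K$.
\end{lemma}

\begin{proof}
Start \eqref{sde} at $y\in K'$. By Gronwall's inequality, $\E|Y^\eps_s-S^sy|^2\le C\eps^2$ for $s\le1$. Expand the drift to first order and freeze $\sigma$ along $S^sy$. With $D_s=DS^{1-s}(S^sy)$, this gives $Y_1^\eps=f(y)+\eps\int_0^1D_s\sigma(S^sy)\,dW_s$ up to an error of mean norm $O(\eps^2)$. The integral is Gaussian, and its covariance $\Gamma(y)$ is positive definite and locally Lipschitz in $y$. We shall only use the weaker Wasserstein estimate
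\begin{equation}\label{onestep}
\mathcal W_1\Big(\mathrm{Law}(Y_1^\eps),\ \mathcal N\big(f(y),\eps^2\Gamma(y)\big)\Big)\le C\eps^{4/3},\qquad y\in K'.
\end{equation}

Let $B_\eps$ be the mollification of $\Gamma^{1/2}$ at scale $L^{-2}$. Let $\xi_j$ be independent standard Gaussian vectors conditioned on $|\xi_j|\le L$, and put $f_j=f+\eps B_\eps\xi_j$. Each derivative of $B_\eps$ is bounded on $K'$ by a power of $L$, which gives (i). Moreover $B_\eps$ is uniformly Lipschitz and uniformly positive definite on $K'$. This gives (ii). It also shows that the total variation distance between $f_1(y)$ and $f_1(z)$ is at most $C|y-z|/\eps+L^{-2}$.

We build the coupling step by step until it first fails, and continue independently afterwards. Given $Y_j^\eps=y$ and $Z_j=z$, use \eqref{onestep} to draw $Y^\eps_{j+1}$ together with a copy $\widetilde Z$ of $f_1(y)$, so that $|Y^\eps_{j+1}-\widetilde Z|$ has conditional mean at most $C\eps L^{-2}$. Then draw a copy $Z_{j+1}$ of $f_1(z)$ that equals $\widetilde Z$ with maximal probability. This determines $\xi_{j+1}$. The step fails if $|Y^\eps_{j+1}-\widetilde Z|>\eps$ or $Z_{j+1}\ne\widetilde Z$. The expectation of $|Y^\eps_j-Z_j|$ over the event of no failure up to time $j$ is at most $C\eps L^{-2}$. So the first failure occurs at any given step with probability $O(L^{-2})$.
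\end{proof}

\begin{lemma}\label{few}
For every $\rho>0$ there are $\delta>0$ and $R$ such that any $\delta$-orbit in $K$ has at most $R$ terms at distance $\ge\rho$ from the critical set.
\end{lemma}

\begin{proof}
Choose $b>0$ with $F-F\circ f\ge3b$ at all points of $K$ at such a distance. Surround the critical values by open intervals of total length at most $b$. Let $\varphi$ be a continuous function with slope $0$ on these intervals and slope $1$ elsewhere. Take $\delta$ small. If $z_j$ lies in a small fixed neighborhood of the critical set, then $F(z_j)$ and $F(z_{j+1})$ lie in the same interval. Otherwise $F(z_{j+1})<F(z_j)$. Thus the bounded sequence $\varphi(F(z_j))$ never increases. It drops by at least $b$ after each term at distance $\ge\rho$.
\end{proof}

The next lemma is Yomdin's argument for volume growth \cite{Yomdin}, applied to curves and to a sequence of maps. Lemma \ref{few} takes the place of zero entropy.

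\begin{lemma}\label{length}
For every $\eta>0$ there are $r$, $\delta>0$ and $C$ such that, if $\|f_j-f\|_{C^r(K')}\le\delta$ for all $j$, then
$$\int_{\ell\cap K}|D(f_t\circ\dots\circ f_1)(y)v|\,dy\le Ce^{\eta t}$$
for every integer $t\ge0$ and every line $\ell$ with unit direction $v$.
\end{lemma}

\begin{proof}
Let $b=\sup\|\nabla^2F\|$. We shall choose integers $r\ge2$ and $p$, a radius $\rho$, and then $\delta$, in this order. For small $\delta$, a composition $g$ of $p$ consecutive maps satisfies $\|Dg\|\le2e^{bp}$ and $\|g\|_{C^r}\le C_{r,p}$ on $K'$. Call a curve $\phi:[0,1]\to\R^n$ \emph{small} if $|\phi^{(i)}|\le\rho$ for $1\le i\le r$. A restriction to a subinterval is always reparametrized affinely by $[0,1]$. Constants $C_r$ depend only on $r$ and $n$.

We claim that if $\phi$ is small and meets $K$, then for any $z$ the set $\{s:|g(\phi(s))-z|\le\rho\}$ is covered by at most $C_re^{bp/r}$ intervals on which $g\circ\phi$ is small. For small $\rho$ the curve lies in $K'$, and the chain rule gives
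$$|(g\circ\phi)^{(r)}|\le2e^{bp}\rho+C'_{r,p}\rho^2\le3e^{bp}\rho .$$
Cut $[0,1]$ into $\lceil(3e^{bp})^{1/r}\rceil$ equal parts. On each part, $g\circ\phi$ and its derivatives of order at most $r$ are within $\rho$ of those of its Taylor polynomial $P$ of degree $r-1$. The set $\{|P-z|^2\le4\rho^2\}$ consists of at most $2r$ intervals. On each of them the derivatives of $P$ are at most $C_r\rho$, by equivalence of norms on polynomials. The same then holds for $g\circ\phi$. Cutting each interval into $C_r$ more parts proves the claim.

Choose $r$ with $b/r<\eta/3$, and then $p$ with $(\ln C_r)/p<\eta/3$. Cover $K$ by finitely many balls of radius $\rho$, including those centered at critical points. Assign to each point a ball containing it, a critical one if possible. For small $\rho$ and $\delta$, an orbit cannot pass from one critical ball to another in one step. By Lemma \ref{few}, the number of itineraries of length $t$ is then bounded by a polynomial in $t$.

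Cover $\ell\cap K$ by a bounded number of small segments, and fix an itinerary. Apply the claim every $p$ steps, keeping only the intervals that contain a point of $K$ with this itinerary. These points are covered by at most $Ce^{2\eta t/3}$ intervals, whose images at time $t$ have bounded length. Summing over itineraries finishes the proof.
\end{proof}

\begin{lemma}\label{apriori}
Let $N=O(L)$, and let $\Delta$ be the amplification of the path $Z_j$, $A_j=Df_{j+1}(Z_j)$ of length $N$. For every $\eta>0$ we have $\sup_{x\in K}\Prob(\Delta>(1+\eta)L)\to0$.
\end{lemma}

\begin{proof}
Let $1\le s\le t\le N$, and condition on all maps other than $f_s$. Then $A_{t-1}\cdots A_s$ is the derivative of the fixed map $f_t\circ\dots\circ f_{s+1}$ at the random point $Z_s\in K$. Slice the ball of Lemma \ref{coupling}(ii) by lines parallel to a unit vector $v$. Lemma \ref{length}, with a small enough exponent, yields
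$$\E|A_{t-1}\cdots A_sv|\le C\eps^{-n}(\eps L)^{n-1}e^{\eta L/2}=CL^{n-1}e^{(1+\eta/2)L}.$$
The case $s=0$ costs only a bounded factor. Now use Markov's inequality, and sum over a basis of vectors $v$ and the $O(L^2)$ pairs $(s,t)$.
\end{proof}

\section{Analysis of the linearized flow along a chain of saddles}

\begin{theorem}\label{growth}
In each of the following cases, every number larger than $c_*$ is admissible.

(i) $F\in\mathcal F$ is arbitrary, and $c_*$ is the maximum of $\sum_i1/\lambda_1(O_i)$ over all chains.

(ii) $F$ is Morse--Smale, and $c_*=1/\gamma_+$.

(iii) $F$ satisfies the flag condition, and $c_*=\m(u^*)/\gamma_1$.
\end{theorem}

Take any sequence of $\delta$-paths in $K\setminus\M$, indexed by $\nu$, with $\delta\to0$ and $N\to\infty$. It suffices to prove that
\begin{equation}\label{goal}
N\le c_*\Delta+o(N)
\end{equation}
along a subsequence. We pass to subsequences freely, and all limits are taken as $\nu\to\infty$. The matrices $A_j$ and their inverses are uniformly bounded. We need two lemmas.

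\begin{lemma}\label{broken}
Along a subsequence there are a chain $O_1,\dots,O_l$ and times $0=t_0<\dots<t_l=N$ such that
$$\tau_i=t_i-t_{i-1}\to\infty,\qquad z_{t_i}\to x_i,\qquad x_{i-1}\in W^s(O_i),\qquad x_i\in W^u(O_i).$$
For each $\kappa>0$ there is $R$ such that $|z_j-O_i|\le\kappa$ for $t_{i-1}+R\le j\le t_i-R$ and all large $\nu$.
\end{lemma}

\begin{proof}
Take small open balls with disjoint closures around the critical points, so that no step leads from one to another and those around minimizers lie in $\M$. Mark the times $0$, $N$, and all $j$ with $z_j$ outside the balls. By Lemma \ref{few} there are boundedly many marked times. Along a subsequence they form clusters of bounded diameter, separated by gaps tending to infinity. Pick one time $t_i$ in each cluster, including $0$ and $N$.

Between two clusters the orbit stays in the ball of one saddle $O_i$. A half-orbit of $f$ that stays in one of the closed balls converges to its center. This gives the assertions on $x_i$. For $0<i<l$ the point $x_i$ is not critical, so $F(O_i)>F(O_{i+1})$. If the last assertion failed, a limit would give a nonconstant full orbit of $f$ in one closed ball. Both of its ends would tend to $O_i$, which is impossible because $F$ decreases along it.
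\end{proof}

At $O_i$, let $\Co_a(\kappa)=\{v:|v_{>a}|\le\kappa|v_{\le a}|\}$, where $v_{\le a}$ is the projection of $v$ on the span of $e_1,\dots,e_a$ and $v_{>a}=v-v_{\le a}$.

\begin{lemma}\label{cone}
Let $a$ be a gap at $O_i$. Let subspaces $E_\nu$ converge to $E$, where $E\cap V_a(x_{i-1})=0$, and put $E_\nu(j)=A_{j-1}\cdots A_{t_{i-1}}E_\nu$. For each $\kappa>0$ there is $R$ such that $E_\nu(j)\subset\Co_a(\kappa)$ for $t_{i-1}+R\le j\le t_i-R$ and all large $\nu$. Every limit of $E_\nu(t_i)$ is contained in $U_a(x_i)$.
\end{lemma}

\begin{proof}
For large $R$ we have $DS^R(x_{i-1})E\subset\Co_a(\kappa/2)$, so the inclusion holds at $j=t_{i-1}+R$. Since $a$ is a gap, all matrices close enough to $Df(O_i)$ preserve $\Co_a(\kappa)$. Lemma \ref{broken} now gives the first assertion. If $\widehat E$ is a limit of $E_\nu(t_i)$, it follows that $DS^{-R}(x_i)\widehat E\subset\Co_a(1)$ for all large integers $R$. But a vector outside $U_a(x_i)$ leaves this cone under the backward flow.
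\end{proof}

\begin{proof}[Proof of Theorem \ref{growth}]
Write $u_i=u(O_i)$.

(i) Apply Lemma \ref{cone} to a line, with $a$ the multiplicity of $\lambda_1(O_i)$. As $\kappa$ is arbitrary, $\Delta\ge(\lambda_1(O_i)-o(1))\tau_i$. Summing the resulting bounds on $\tau_i$ gives \eqref{goal}.

(ii) We choose subspaces $E^i_\nu$ at the times $t_{i-1}$, each converging to a complement of $T_{x_{i-1}}W^s(O_i)$. By Lemma \ref{cone} with $a=u_i$, the image of $E^i_\nu$ at time $t_i$ converges to $T_{x_i}W^u(O_i)$. By transversality we can therefore choose $E_\nu^{i+1}$ inside this image. Pull a nonzero vector of $E^l_\nu$ back to time $0$. Its orbit passes through all the $E^i_\nu$. So during the $i$-th stay it lies in $\Co_{u_i}(\kappa)$, except for boundedly many steps. Hence $\Delta\ge(\gamma_+-o(1))N$.

(iii) We follow a subspace that always contains the most unstable direction, and we enlarge it only when necessary.

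\emph{Step 1: the subspaces.} We construct subspaces $E^i_\nu$ at the times $t_{i-1}$, converging to spaces $E^i$ whose forward types $I_i$ at $x_{i-1}$ satisfy
$$1\in I_i\subset[u_i].$$
Let $E^1_\nu$ be spanned by a unit normal to $V_1(x_0)$. We count this as the first \emph{insertion}.

Suppose $E^i_\nu$ is given. For each $a$, the space $E^i$ has a subspace of dimension $|I_i\cap[a]|$ that meets $V_a(x_{i-1})$ trivially. This subspace is a limit of subspaces of $E^i_\nu$, so Lemma \ref{cone} applies to it. We draw two conclusions.

First, take $a=u_i$ and $a=1$. Except for boundedly many steps, $E^i_\nu(j)$ lies in $\Co_{u_i}(\kappa)$ and contains a line in $\Co_1(\kappa)$. On any subspace that contains $e_1$ and lies in the span of $e_1,\dots,e_{u_i}$, the map $Df(O_i)$ multiplies volume by at least $e^{\gamma_1}$. By compactness of the Grassmannian,
\begin{equation}\label{volume}
A_{t_i-1}\cdots A_{t_{i-1}}\ \text{ multiplies volume in }E^i_\nu\text{ by at least }e^{(\gamma_1-o(1))\tau_i}.
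\end{equation}

Second, let $i<l$ and let $\widehat E$ be the limit of $E^i_\nu(t_i)$. Its backward type $I$ satisfies $|I\cap[a]|\ge|I_i\cap[a]|$ for every $a$. Thus $\widehat E\subset T_{x_i}W^u(O_i)$ and $\Sigma I\le\Sigma I_i$. By \eqref{flag}, its packed forward type $J$ satisfies
\begin{equation}\label{budget}
|J|=|I_i|,\qquad u_{i+1}+\Sigma J+1\le u_i+\Sigma I_i .
\end{equation}

Now pass to a subspace of $E^i_\nu(t_i)$ that converges to a complement of $\widehat E\cap T_{x_i}W^s(O_{i+1})$ in $\widehat E$. We call this a \emph{removal}. The limit has forward type $J\cap[u_{i+1}]$. If $1\notin J$, the limit lies in $V_1(x_i)$, and we make an insertion: we add a unit normal to $V_1(x_i)$ to the subspace. This defines $E_\nu^{i+1}$, with
$$I_{i+1}=(J\cup\{1\})\cap[u_{i+1}].$$

\emph{Step 2: there are at most $m=\m(u^*)$ insertions.} For $u\ge1$ and a finite set $I$ of positive integers, put
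$$\Psi(u,I)=\m(u-1+\Sigma I)-|I| .$$
This is nonnegative, since $\Sigma I\ge|I|(|I|+1)/2$. Initially $\Psi(u_1,I_1)=\m(u_1)-1\le m-1$. By \eqref{budget},
$$\Psi(u_{i+1},J\cup\{1\})\le\Psi(u_i,I_i)-\mathbf 1_{\{1\notin J\}} .$$
So it is enough to check that $\Psi(u,I)$ does not increase when we delete the largest element $b$ of $I$, provided $b>u$. Put $s=u-1+\Sigma I-b$. Then
$$s\le b-2+b(b-1)/2<b(b+1)/2 ,$$
so $\m(s)+1\le b$. Hence $\m(s+b)\ge\m(s)+1$, as required.

\emph{Step 3: each insertion accounts for at most $\Delta$.} We represent the current subspace as the image of an injective linear map $\Lambda$ on a Euclidean space. A time step replaces $\Lambda$ by $A_j\Lambda$. A removal restricts $\Lambda$ to a subspace. An insertion adds an orthogonal unit vector to the domain and sends it to the inserted normal.

At all times $\Lambda$ is a restriction of a map that sends at most $m$ orthonormal vectors to forward images of unit vectors. Hence $\|\Lambda\|\le\sqrt m\,e^\Delta$. By Hadamard's inequality, removing $d$ dimensions divides the Jacobian of $\Lambda$ by at most $\|\Lambda\|^d$. An insertion multiplies the Jacobian by a factor tending to $1$. The Jacobian starts at $1$, and it ends at $1$ if we remove everything at time $N$. In total at most $m$ dimensions are removed. Thus \eqref{volume} gives
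$$(\gamma_1-o(1))N\le m(\Delta+\ln\sqrt m),$$
which is \eqref{goal}.
\end{proof}

\section{A slow chain that persists under perturbation}

\begin{theorem}\label{slow}
Let $m=\m(n)$. For every $\eta>0$ there is a nonempty open set of $G\in\mathcal F$ with $c(G)\ge(m+1-\eta)/(2\gamma_1(G))$.
\end{theorem}

We first build the center of this open set. Let the first $m$ coordinates of $\R^n$ be $y_1,\dots,y_m$. Call the next ones $x_1,\dots,x_{m-1}$ and $z_{il}$, $1\le i<l<m$. This uses $m(m+1)/2$ coordinates, and we collect any others in a vector $w$. In the $x$-subspace consider the simplex
$$\mathcal S=\{1\ge x_1\ge\dots\ge x_{m-1}\ge0\}.$$
Its vertices are $O_1,\dots,O_m$, where $O_l$ has $l-1$ coordinates equal to $1$.

Fix a small $\kappa>0$, numbers $2\kappa>\nu_1>\dots>\nu_m>\kappa$, and a nonzero smooth function $\chi\ge0$ with compact support in $(0,1)$. Let $\mu_i(x)$ be the affine function with
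$$\mu_i(O_i)=1,\qquad \mu_i(O_l)=\nu_i\quad(l\ne i,\ l<m),\qquad \mu_i(O_m)=\nu_i-2\kappa\quad(i<m).$$
Near $\mathcal S$ define $F$ by
\begin{align*}
-F={}&\kappa\sum_{i<m}\Big(\frac{x_i^2}2-\frac{x_i^3}3\Big)+\frac12\sum_{i\le m}\mu_i(x)y_i^2+\frac\kappa2\sum_{i<l<m}(1-2x_{l-1})z_{il}^2-\frac\kappa2|w|^2\\
&+\sum_{i<l<m}\chi(x_{l-1})z_{il}y_iy_l+\frac12\sum_{i<m}\chi(x_{m-1})y_i^2y_m .
\end{align*}
The critical points in $\mathcal S$ are the vertices. They are nondegenerate, and $\lambda_1(O_l)=1$ with eigendirection $y_l$. The coordinate $z_{il}$ will be tuned so that noise amplified at $O_i$ is not amplified again at $O_l$. For $l=m$ this role is played by $y_i$, so we also write $z_{im}=y_i$.

Extend $F$ smoothly so that it equals the Euclidean norm outside a large ball. Make it Morse by a small perturbation with compact support disjoint from $\mathcal S$. Near each saddle outside $\mathcal S$, compose $F$ with a diffeomorphism that is supported in a small ball, fixes the saddle, and has a large multiple of the identity as its derivative there. We obtain $F\in\mathcal F$ with $\gamma_1(F)=1$. Fix a compact neighborhood $K$ of $\mathcal S$ that contains no other critical points.

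For $\tau>0$ put $T=(m+1)\tau$, $\mathcal I_l=[(l-1)\tau,l\tau]$ for $l<m$, and $\mathcal I_m=[(m-1)\tau,T]$.

\begin{lemma}\label{orbit}
If $\|G-F\|_{C^2}$ is small enough, then for every large $\tau$ the gradient flow of $G$ has an orbit $\phi:[0,T]\to K$ whose variational equation has a propagator satisfying
\begin{equation}\label{propagator}
\|\Phi(t,s)\|\le C(1+T)^me^{3\kappa T}\exp\Big(\max_l\big|[s,t]\cap\mathcal I_l\big|\Big),\qquad 0\le s\le t\le T .
\end{equation}
Here $C$ does not depend on $\tau$.
\end{lemma}

\begin{proof}
We look for an orbit together with a moving frame in which the variational equation is block triangular. Let $\mathfrak n$ be the algebra of matrices $P$ with $P_{ab}=0$ unless $a>b$ and $b\le m$. Let $\Pi$ be the entrywise projection on $\mathfrak n$. For $P\in\mathfrak n$ and $Q=\mathrm{Id}+P$, consider the system
\begin{equation}\label{frame}
\dot\phi=-\nabla G(\phi),\qquad \dot P=Q\,\Pi(Q^{-1}AQ),\qquad A=-\nabla^2G(\phi).
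\end{equation}
For $G=F$ it has the solution $(\bar\phi,0)$, where $\bar\phi(t)\in\mathcal S$ has coordinates $\bar x_i(t)=(1+e^{-\kappa(t-i\tau)})^{-1}$. Indeed, $-\nabla^2F(\bar\phi(t))$ is diagonal. Call its entries $d_a(t)$. They are affine in $\bar x$. So each $d_a$ differs from the step function equal on $\mathcal I_l$ to its value at $O_l$ by a function whose absolute integral is bounded uniformly in $\tau$. Signs of coefficients below refer to these step functions.

\emph{Step 1: the linearized system.} The linearization of \eqref{frame} at $(\bar\phi,0)$, with a continuous forcing $g$, is
$$\dot\xi_a=d_a\xi_a+g_a,\qquad \dot P_{ab}=(d_a-d_b)P_{ab}-\sum_c\partial_a\partial_b\partial_cF(\bar\phi)\,\xi_c+g_{ab}.$$
We claim that it has a solution $\mathcal Rg$, linear in $g$, with $\|\mathcal Rg\|_\infty\le C\|g\|_\infty$ uniformly in large $\tau$. The method is that of exponential dichotomies, as in \cite{Palmer}.

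Consider a scalar equation whose coefficient is first positive and then negative, one part being possibly absent. Its solution that vanishes where the positive part ends, or at $0$ if there is no positive part, is bounded by a constant times the forcing. This applies to every $\xi_a$. It also applies to $P_{ab}$ for $a>m$, since then $d_a-d_b$ is negative throughout. We solve for these entries last. The remaining equations are, for $i<l\le m$,
\begin{equation}\label{obstruction}
\dot P_{li}=(d_l-d_i)P_{li}+h,\qquad h=\chi(\bar x_{l-1})\,\xi_{z_{il}}+g_{li}.
\end{equation}
Here the coefficient is positive on $\mathcal I_l=[t_-,t_+]$ and negative elsewhere. Solve on $[0,t_-]$ with $P_{li}(0)=0$, and on $[t_-,T]$ with $P_{li}(t_+)=0$. Both pieces are bounded by $C\|h\|_\infty$. They agree at $t_-$ exactly when
\begin{equation}\label{match}
\int_0^{t_+}\exp\Big(\int_s^{t_-}(d_l-d_i)\Big)h(s)\,ds=0 ,
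\end{equation}
and this integral is at most $C\|h\|_\infty$ in absolute value.

The coefficient $d_{z_{il}}$ changes from positive to negative at $t_-$. So $\omega(t)=\exp\int_{t_-}^td_{z_{il}}$ is a uniformly bounded solution of the homogeneous equation for $\xi_{z_{il}}$. The function $\chi(\bar x_{l-1}(t))$ is a fixed nonnegative bump in the variable $t-t_-$. Hence adding $\omega$ to $\xi_{z_{il}}$ increases the integral in \eqref{match} by an amount bounded away from zero. It affects no other equation \eqref{obstruction}. Thus a multiple of $\omega$ of size $O(\|g\|_\infty)$ achieves \eqref{match}, and the claim follows.

\emph{Step 2: the nonlinear system.} Put $\delta=\|G-F\|_{C^2}$ and $\phi=\bar\phi+\xi$. Then \eqref{frame} is the linearized system with a forcing $g(\xi,P)=O(|\xi|^2+|P|^2+\delta)$. For small $\delta$, the map $(\xi,P)\mapsto\mathcal Rg(\xi,P)$ sends a ball of radius $C\delta$ in the space of continuous functions on $[0,T]$ into itself, with $C$ independent of $\tau$. The map is continuous, and its image is bounded in $C^1$. Schauder's theorem gives a solution of \eqref{frame} within $C\delta$ of $(\bar\phi,0)$.

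\emph{Step 3: the propagator.} The substitution $v=Q\tilde v$ turns $\dot v=Av$ into an equation with matrix $Q^{-1}AQ-\Pi(Q^{-1}AQ)$. For small $\delta$ this matrix is within $\kappa$ of $\mathrm{diag}(d_a)$. It is block upper triangular, with $m$ scalar blocks followed by one block of size $n-m$. Put $\mathcal I_{m+1}=\emptyset$. The propagator of the $b$-th diagonal block has norm at most
$$C\exp\big(3\kappa(t-s)+|[s,t]\cap\mathcal I_b|\big).$$
By variation of constants, the full propagator is a finite sum of at most $m$-fold integrals of products of these propagators and bounded matrices. In each product the block index decreases with time, while the intervals $\mathcal I_b$ occur in increasing order. So at most one factor gains from its interval $\mathcal I_b$. This proves \eqref{propagator}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{slow}]
Put $\alpha=2\kappa(m+1)$, with $\kappa$ so small that $\alpha<1/6$, and let $\tau=(\frac12-3\alpha)L$. For small $\eps$, the factor $C(1+T)^me^{3\kappa T}$ in \eqref{propagator} is at most $\eps^{-\alpha}$.

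Start \eqref{sde}, with potential $G$, at $\phi(0)$, and let $M_t=\int_0^t\sigma(Y^\eps_s)\,dW_s$. By Doob's inequality, $\sup_{t\le T}|M_t|\le L$ with probability tending to $1$. On this event $v=Y^\eps-\phi-\eps M$ satisfies
$$\dot v=-\nabla^2G(\phi)v+O(\eps L+|v|^2),\qquad v(0)=0 .$$
Define
$$b(t)=\eps^{1-2\alpha}\exp\big(\max\{\tau,\ t-(m-1)\tau\}\big).$$
Then $b\le\eps^{4\alpha}$ on $[0,T]$ and $b^2\le\eps$ on $[0,m\tau]$. By \eqref{propagator}, $\|\Phi(t,s)\|\le\eps^{\alpha-1}b(t)$ for all $s\le t$. For $m\tau\le s\le t$ we also have
$$\|\Phi(t,s)\|\,b(s)^2\le\eps^{-\alpha}b(t)b(s)\le\eps^{3\alpha}b(t).$$
So as long as $|v|\le b$, variation of constants gives $|v(t)|\le CL^2\eps^\alpha b(t)<b(t)/2$. Hence $|v|\le b$ on all of $[0,T]$, and $Y^\eps$ stays within $o(1)$ of $K$ until time $T$.

If $G$ is close to $F$, it has no local minimizer in $K$, and we can take $\M$ at positive distance from $K$. Therefore $c(G)\ge(m+1)(\frac12-3\alpha)$. It remains to take $\kappa$ small, and then $G$ so close to $F$ that $\gamma_1(G)$ is close to $1$.
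\end{proof}

On $[0,m\tau]$, the orbit of Lemma \ref{orbit} has amplification at most $(1+O(\kappa))\tau$. So the constant $\m(n)$ is exactly optimal for the generic linear estimate of Theorem \ref{growth}(iii). The gap between our two bounds arises only in passing between the linearized flow and the process, where we needed $b^2\le\eps$ to control the quadratic terms.

\section{The generic case}

We now show that the flag condition is dense. The proof follows the pattern of Smale's transversality theorem \cite{Smale}, on a Grassmann bundle. The use of Schubert cells as stable and unstable manifolds is classical; see \cite{DKV}. Two points need care. Only the potential may be perturbed, and no perturbation destroys the invariance of the flow direction.

\begin{lemma}[Geometric lemma]\label{geometric}
Every $F\in\mathcal F$ is a $C^\infty$ limit of functions in $\mathcal F$ that satisfy the flag condition and agree with $F$ outside a fixed compact set.
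\end{lemma}

\begin{proof}
After adding small quadratic forms, cut off near the saddles, we may assume that the spectra are simple. For $n=1$ no orbit connects two saddles, so let $n\ge2$. Write $X=-\nabla F$.

\emph{Step 1: perturbation in a slab.} Let $h_*$ lie between two consecutive critical values, and let $\mathcal C=\{F=h_*\}$ and $h=F-h_*$. Take a slab $\{|h|\le h_0\}$ without critical points, and let $\pi$ be its projection on $\mathcal C$ along the flow. Let $\psi\ge0$ be a smooth function of integral $1$, supported close to $0$. For a polynomial $s$ on $\R^n$ of degree at most $2$, put
$$F_s=F+\psi(h)\,(s\circ\pi).$$
For small $s$, the gradient flow of $F_s$ carries the upper boundary of the slab to the lower one. Identifying both with $\mathcal C$ by $\pi$, we get a diffeomorphism $\Theta_s$ of $\mathcal C$, with $\Theta_0=\mathrm{id}$. It acts on each Grassmann bundle of $T\mathcal C$.

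Since $D\pi\,\nabla F=0$, the projection $y$ of a perturbed orbit satisfies
$$\frac{dy}{dh}=\psi(h)\,|\nabla F|^{-2}D\pi\,\nabla(s\circ\pi)+O(|s|^2).$$
As the support of $\psi$ shrinks, the vector field $\frac{d}{d\theta}\Theta_{\theta s}|_{\theta=0}$ therefore converges in $C^1$ to $-|\nabla F|^{-2}\nabla_{\mathcal C}s$.

The lifts of these limit fields span the tangent space of the Grassmann bundle at every point $(y,\bar E)$. Indeed, linear $s$ move $y$ in any direction. Quadratic $s$ with $\nabla s(y)=0$ fix $y$ and act on $T_y\mathcal C$ by an arbitrary symmetric operator, and every linear map $\bar E\to\bar E^\perp$ is a block of such an operator. By compactness we can fix $\psi$ so that $s\mapsto\Theta_s(y,\bar E)$ is a submersion on a fixed neighborhood of $s=0$, for all $(y,\bar E)$.

Let $\mathcal A$ be a countable union of smooth images of manifolds of dimension at most $d_0$ in one of these bundles. Let $\mathcal B$ be a countable union of submanifolds of codimension greater than $d_0$. The pairs consisting of $s$ and a parameter of a point of $\mathcal A$ that $\Theta_s$ sends into $\mathcal B$ form countably many manifolds, of dimension less than that of the space of polynomials. Hence
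\begin{equation}\label{avoid}
\Theta_s\mathcal A\cap\mathcal B=\emptyset\quad\text{for almost every small }s .
\end{equation}

\emph{Step 2: counting dimensions.} Let $p,q$ be saddles with $F(p)>h_*>F(q)$, of indices $u$ and $u'$. For a set $I$ with $j$ elements, put $\ell(I)=\Sigma I-j(j+1)/2$. Then \eqref{flag} reads
\begin{equation}\label{flag2}
u'+\ell(J)\le u-1+\ell(I).
\end{equation}
If $v_1,\dots,v_a$ span $U_a(x)$ for every $a$, then a subspace of backward type $I$ has a unique basis of the form
\begin{equation}\label{echelon}
v_a+\sum_{b<a,\ b\notin I}c_{ab}v_b,\qquad a\in I .
\end{equation}
So these subspaces form a Schubert cell of dimension $\ell(I)$. In the same way, the subspaces of a given forward type $I'$ with respect to a complete flag form a cell of codimension $\ell(I')$.

Suppose that the flow of $F_s$ carries a pair $(x,E)$ from $p$ to $q$ as in Definition \ref{flagdef}, with types $I$ and $J$. Take $x$ on the upper boundary of the slab, and put $j=\dim E$ and $d=|J\setminus[u']|$. Let $\bar E=D\pi\,E$, and let $\bar J$ consist of the $\dim\bar E$ smallest elements of $J$.

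At a point $x'\in W^s(q)$ of the lower boundary, $X(x')\in V_a(x')$ for $a\le u'$. So the spaces $\bar V_a=D\pi\,V_a(x')$ have codimension $a$ in the tangent space of $\mathcal C$. It follows that $\Theta_s(\pi x,\bar E)$ lies in the set $\mathcal B$ of all pairs $(\pi x',\bar E')$ with $x'$ as above, $\dim\bar E'=|\bar J|$, and
$$\dim\bar E'-\dim(\bar E'\cap\bar V_a)=|J\cap[a]|\qquad(a\le u').$$
Complete the flags $\bar V_a$ locally. Among sets of a given size with a given part in $[u']$, the packed one has the least sum. So $\mathcal B$ is a countable union of submanifolds of codimension at least $u'+\ell(\bar J)$. We apply \eqref{avoid} to the finitely many possible types, in two cases.

If $X(x)\notin E$, then $\bar J=J$. The pairs $(x,E)$ of backward type $I$ on the upper boundary form a manifold of dimension $u-1+\ell(I)$. So \eqref{flag2} holds for almost every $s$.

If $X(x)\in E$, then $d\ge1$ and $\bar J=J\setminus\{u'+d\}$, so that $u'+\ell(\bar J)=\ell(J)+j-d$. Let $i\le u$ be the least index with $X(x)\in U_i(x)$. Near $p$, $|X|$ is comparable to the distance from $p$. So the points with $X\in U_i$ form the strong unstable manifold of $p$ of dimension $i$ (see \cite{HPS}). We may take $v_i=X(x)$ in \eqref{echelon}. Then $X(x)\in E$ means that $i\in I$ and that all $i-|I\cap[i]|$ coefficients $c_{ib}$ vanish. These pairs $(x,E)$ therefore form a manifold of dimension
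$$(i-1)+\ell(I)-(i-|I\cap[i]|)\le\ell(I)+j-1 .$$
For almost every $s$ we conclude that
\begin{equation}\label{tangent}
\ell(J)\le\ell(I)+d-1 .
\end{equation}
Apply this first to $E=T_xW^u(p)$, for which $\ell(I)=0$. If $J$ did not contain $[u']$, we would have $\ell(J)\ge d$. Hence $J\supset[u']$, which says that $W^u(p)$ and $W^s(q)$ are transversal at $x$. Their tangent spaces then meet in dimension $u-u'$. For a general $E$ this gives $d=\dim(E\cap T_xW^s(q))\le u-u'$, and \eqref{tangent} implies \eqref{flag2}.

\emph{Step 3: all pairs of saddles.} Choose one slab between each two consecutive critical values, and perturb in all of them with independent small parameters. The critical points, their values and their Hessians do not change. For a given pair $(p,q)$, the parameters for which \eqref{flag} fails form a measurable set, being the projection of a Borel set. Fix the parameters of all slabs except one between $p$ and $q$. This changes $\mathcal A$ and $\mathcal B$ but not $\Theta_s$, so the corresponding section is null by Step 2. By Fubini's theorem, almost every small parameter works for all pairs.
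\end{proof}

\begin{lemma}\label{stable}
If $c$ is admissible for $F$, then every $c'>c$ is admissible for all $G$ in a neighborhood of $F$.
\end{lemma}

\begin{proof}
Fix $K_0=\{F\le H\}$ as in Section 2. Let $\M_0$ be a union of small open balls around the minimizers, with no saddle in its closure and with $f(\overline{\M_0})\subset\M_0$. Let $\delta$ be given by admissibility for $K_0$ and $\M_0$. If $G$ is close to $F$, its time-one map is within $\delta/2$ of $f$ in $C^1(K_0)$ and sends $K_0$ and $\overline{\M_0}$ into their interiors. Its saddles lie in the interior of $K_0\setminus\M_0$.

Now take any $K$ and $\M$ for $G$, and a $\delta'$-path for $G$ in $K\setminus\M$ with $\delta'$ small. By Lemma \ref{few}, only a bounded number $R$ of its terms lie outside $K_0\setminus\M_0$. The path cannot leave $K_0$ or $\M_0$ after entering it, so these terms form an initial and a final segment. The rest is a $\delta$-path for $F$. Hence $N-R\le c\Delta$ for large $N$.
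\end{proof}

We can now give the main theorem in full.

\begin{theorem}\label{main}
Let $F\in\mathcal F$ have $k$ saddles, and let $c(F)$ be defined by \eqref{cF}.

(i) In all cases,
$$\frac1{\gamma_1}\le c(F)\le\max_{\text{chains}}\sum_i\frac1{\lambda_1(O_i)}\le\frac k{\gamma_1}.$$

(ii) If $F$ is Morse--Smale, then $c(F)\le1/\gamma_+$.

(iii) If $F$ satisfies the flag condition, then $c(F)\le\m(u^*)/\gamma_1$. For every $\eta>0$, the bound $c(F)\le(\m(u^*)+\eta)/\gamma_1$ holds on an open and dense subset of $\mathcal F$. In particular, on an open and dense subset,
$$c(F)<\frac{\sqrt{2u^*}}{\gamma_1}\le\frac{\sqrt{2n}}{\gamma_1}.$$

(iv) For every $\eta>0$, the bound $c(F)\ge(\m(n)+1-\eta)/(2\gamma_1)$ holds on a nonempty open subset of $\mathcal F$.

The sets in (iii) and (iv) do not depend on $\sigma$.
\end{theorem}

\begin{proof}
The upper bounds in (i) and (ii), and the first bound in (iii), follow from Theorems \ref{reduction} and \ref{growth}. On $\mathcal F$, the number $u^*$ is locally constant and $\gamma_1$ is continuous. So by Lemma \ref{stable}, the second bound in (iii) holds in a neighborhood of every function that satisfies the flag condition. The union of these neighborhoods is dense by Lemma \ref{geometric}. Part (iv) is Theorem \ref{slow}.

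The lower bound in (i) is Kifer's \cite{Kifer}, and we recall a proof. Start at a saddle $O$ with $\lambda_1(O)=\gamma_1$, and let $\lambda>\gamma_1$. For a suitable $C$, the process $e^{-2\lambda t}(|Y^\eps_t-O|^2+C\eps^2)$ is a supermartingale until $Y^\eps$ leaves a small ball around $O$. So the probability of leaving by time $t$ is $O(\eps^2e^{2\lambda t})$.
\end{proof}

We close with the consequence for the discrete iteration of Section 1.4.

\begin{corollary}\label{cor}
In \eqref{sgd}, let $g$ be bounded and Lipschitz in $x$, uniformly in $\zeta$, and let $g(x,\zeta_1)$ have positive definite covariance at every $x$. Let $\tau^\beta_x$ be the number of iterations needed to reach $\M$ from $x$. Then the upper bounds in (i)--(iii) and the lower bound (iv) of Theorem \ref{main} hold with $c(F)$ replaced by
$$\sup_{K,\M}\ \limsup_{\beta\to0}\ \sup_{x\in K}\frac{2\,\E\tau_x^\beta}{\beta^{-1}\ln(\beta^{-1})}.$$
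In particular, for $F$ in an open and dense subset of $\mathcal F$, every $K$ and $\M$, and all small $\beta$,
$$\sup_{x\in K}\E\tau^\beta_x\le\frac{\sqrt{n/2}}{\gamma_1}\,\beta^{-1}\ln(\beta^{-1}).$$
\end{corollary}

\begin{proof}
Put $\eps=\sqrt\beta$, and observe the iteration every $h=\lfloor1/\beta\rfloor$ steps. Section 2 used only the Markov property, the drift inequality for $F$, and \eqref{onestep}. For small $\beta$, the drift inequality takes the form
$$\E[F(x_{j+1})\mid x_j]\le F(x_j)-\tfrac\beta2|\nabla F(x_j)|^2+C\beta^2,$$
which follows from the bound on the Hessian.

To prove \eqref{onestep}, start at $y\in K'$. Gronwall's inequality gives $\E|x_j-S^{j\beta}y|^2\le C\beta$ for $j\le h$. The expansion used in Lemma \ref{coupling} then gives $x_h=f(y)-\eps\Xi$ up to an error of mean norm $O(\beta)$, where
$$\Xi=\eps\sum_{j<h}D_{j\beta}\,g(S^{j\beta}y,\zeta_{j+1}).$$
This is a sum of $h$ independent centered terms of size $O(\eps)$. Its covariance is $\Gamma(y)+O(\beta)$, where $\Gamma$ is defined with the covariance of $g$ in place of $\sigma\sigma^T$. Mollify a $1$-Lipschitz test function at scale $\rho$, and replace the terms one at a time by Gaussians with the same covariance, as in Lindeberg's method. The total error is $O(\rho+\eps\rho^{-2})$. Taking $\rho=\eps^{1/3}$ proves \eqref{onestep}.

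For (iv), put $Y_t=x_{\lfloor t/\beta\rfloor}$ and define $M_t$ by $Y_t=x-\int_0^t\nabla F(Y_s)\,ds+\eps M_t$. While $Y$ stays in a bounded set, $M_t$ differs by $O(\eps)$ from a martingale of variance $O(t)$. So the proof of Theorem \ref{slow} applies, with the process stopped on leaving a fixed neighborhood of $K$.
\end{proof}

\end{document}
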